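# Exact Deterministic Pareto-Optimal Policy Synthesis in Finitely Many Bellman Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto frontier of deterministic policies in a discounted Multi-Objective Markov Decision Process (MOMDP) can be a Cantor set, and general methods only approximate it. We trace this behavior to one feature of the transition graph, which we call a *solitary cycle*. If there is no solitary cycle, then for every discount factor and any number of objectives, the values of deterministic policies form a finite union of polytopes. Bellman iteration started from the values of randomized policies reaches this set exactly, after a number of updates polynomial in the model size and the effective horizon. If there is a solitary cycle, these conclusions fail for a suitable two-objective reward and discount factor. The positive case includes every ergodic MOMDP with at least two states, and hence almost every transition kernel. For these models we synthesize an exact Pareto coverage set, and we prove that deciding whether a target is achievable is PSPACE-complete for each fixed discount factor.

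## 1 Introduction

Controllers in robotics, circuit design and resource management must trade off several objectives, and they are often required to act reproducibly. This leads to the problem of finding all Pareto-optimal trade-offs available to *deterministic* policies, which may depend on the observed history.

Joshi, Lauffer and Seshia (2026) formulate this task as Complete And Parsimonious Synthesis (CAPS). They solve an $\epsilon$-relaxation of it, using a preference-conditioned Bellman operator whose error after $k$ updates is of order $\gamma^k$. The exact problem appears much harder. With one state and two actions, the frontier can already be a Cantor set. Deciding membership in such frontiers is the target discounted-sum problem (Boker et al., 2015), which to our knowledge remains open.

This paper shows that such examples are degenerate. A deterministic policy can use the randomness of past transitions in place of its own. We prove that, after a bounded initial period, this substitution can be made with no error at all, and we determine exactly which transition graphs allow it.

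The **main contributions** are the following.

1. **Finite convergence.** Without solitary cycles, finitely many Bellman updates produce the exact set of deterministic values, which is a finite union of polytopes (Theorem 5.1). The bound on the number of updates does not depend on the rewards or the number of objectives.
2. **A converse.** Every kernel with a solitary cycle admits a two-objective reward whose frontier is not even semialgebraic when $\gamma<1/2$ (Theorem 5.2).
3. **Exact synthesis.** We solve CAPS, with $\epsilon=0$, for all MOMDPs without solitary cycles (Theorem 6.1).
4. **Complexity.** On this class, exact achievability is PSPACE-complete for each fixed rational discount factor (Theorem 7.1).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 introduces solitary cycles, and Section 5 gives the convergence theorem and its converse. Sections 6 and 7 treat synthesis and complexity. Complete proofs are in the appendices.

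## 2 Related Work

Three lines of work are closest to ours. We know of no earlier result giving a finite exact description of the deterministic frontier for ergodic MOMDPs with an arbitrary discount factor.

**Set-Based and Preference-Based Approaches.** White (1982) introduced Bellman iteration on sets of value vectors. Joshi et al. (2026) index these sets by Chebyshev preferences. Both prove convergence in the limit. McMahan (2024) gives a fully polynomial approximation scheme for deterministic policies under one constraint. For randomized policies, the value set is a polytope described by a linear program (Altman, 1999; Chatterjee et al., 2006), and Feinstein et al. (2026) develop its set-valued Bellman principle. We use White's operator without pruning, started at this polytope. Our controllers carry a promised continuation value, as in Abreu et al. (1990) and McMahan (2024).

**Exact Decision Problems.** Achievability by deterministic *stationary* policies is NP-complete (Chatterjee et al., 2006; Delgrange et al., 2020; see also Feinberg, 2000). For deterministic policies with unrestricted memory, Chatterjee et al. (2013) give a PSPACE algorithm when transitions are deterministic and discount factors are reciprocals of integers. Our results place no arithmetic restriction on the discount factor. Our lower bound combines the quantified-formula game used for multiple reachability objectives (Randour et al., 2017) with Chinese remaindering, as used for integer circuits by Yang (2001).

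**Purification.** Randomization is unnecessary in atomless MDPs (Feinberg and Piunovskiy, 2019), a hypothesis that no finite model satisfies. In repeated games, deterministic sequences attain the whole convex hull of payoffs when the discount factor is close to one (Sorin, 1986; Fudenberg and Maskin, 1991). Theorem 5.3 adapts their greedy argument. Feng and Wu (2021) study the related fact that sums of many fractal sets have interior. Lemma B.1 uses the device of von Neumann (1951) for making two outcomes equally likely. In our setting the deterministic value set generally remains non-convex, and the issue is whether it has finitely many convex pieces.

## 3 Preliminaries and Problem Formulation

**Definition 3.1 (MOMDP).** An MOMDP is a tuple $(S,A,T,\gamma,s_0,R)$. The sets $S$ and $A$ are finite, $|A|\ge2$, $\gamma\in(0,1)$, $s_0\in S$, and $R:S\times A\to\mathbb R^d$. The transition probabilities satisfy $\sum_{s'}T(s'\mid s,a)\le1$. With the remaining probability, the episode terminates and earns nothing further.

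Terminal states are thus omitted from $S$. A state $s'$ is a *successor* of $(s,a)$ if $T(s'\mid s,a)>0$.

**Notation.** Let $p$ be the smallest positive transition probability, or $1$ if there is none. Put
$$n=|S|,\qquad q=n|A|,\qquad \lambda=\gamma p .$$
A *policy* is deterministic and history-dependent unless we call it randomized. It is *stationary* if it depends only on the current state. The order $\preceq$ is componentwise.

The histories that have positive probability under a policy $\pi$ from $s$ form its *tree*. A node is *at* the state in which it ends. The *mass* $m(h)$ of a node of depth $t$ is $\gamma^t$ times its probability. Each step down the tree multiplies the mass by a factor in $[\lambda,\gamma]$.

The *occupancy* $x^\pi_s\in\mathbb R^{S\times A}$ records the total mass of the nodes using each state-action pair. For $x\in\mathbb R^{S\times A}$, write $x(u)=\sum_a x(u,a)$ and $Rx=\sum_{u,a}x(u,a)R(u,a)$. The value of $\pi$ is $V^\pi(s)=Rx^\pi_s$.

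We use one standard result (Puterman, 1994, Section 6.9; Altman, 1999, Chapter 3).

**Fact 3.2.** For $\mu\in\mathbb R^S_{\ge0}$, let $\mathcal P(\mu)$ be the set of $x\ge0$ satisfying
$$x(u)=\mu(u)+\gamma\sum_{s,a}T(u\mid s,a)\,x(s,a)\qquad(u\in S).\tag{1}$$
Then $\mathcal P(\mu)$ is the convex hull of the vectors $\sum_s\mu(s)x^\sigma_s$ with $\sigma$ stationary. For the point mass $\mathbf 1_s$, the set $\mathcal P(\mathbf 1_s)$ consists exactly of the occupancies of randomized policies from $s$.

In particular, $\mathcal P(\mu)=\sum_s\mu(s)\mathcal P(\mathbf 1_s)$. Sums of sets are Minkowski sums throughout.

Let $D(s)$ be the set of deterministic values from $s$, and let $C(s)=R\,\mathcal P(\mathbf 1_s)$ be the polytope of randomized values. The *frontier* at $s$ is the set of $\preceq$-maximal points of $D(s)$. The Bellman operator acts on families of sets by
$$(\mathcal BX)(s)=\bigcup_{a\in A}\Big(R(s,a)+\gamma\sum_{s'}T(s'\mid s,a)\,X(s')\Big).$$

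Splitting a policy into its first action and its continuations gives $\mathcal BD=D$ and $\mathcal BC\subseteq C$. Hence
$$C\supseteq\mathcal BC\supseteq\mathcal B^2C\supseteq\dots\supseteq D .$$
Each $\mathcal B^kC(s)$ is a finite union of polytopes. It consists of the values of randomized policies that do not randomize during the first $k$ steps.

We also note that
$$X\text{ bounded and }X\subseteq\mathcal BX\quad\Longrightarrow\quad X\subseteq D.\tag{2}$$
Indeed, decomposing $v\in X(s)$ repeatedly defines a policy. The expected discounted reward of its first $k$ steps differs from $v$ by $O(\gamma^k)$.

**Example 3.3.** Let $\gamma=1/3$, and let two actions earn $(1,0)$ and $(0,1)$. All values lie on the line $v_1+v_2=3/2$, so all are Pareto-optimal and we record only $v_1$.

With one state, $D=\{\sum_{t\ge0} b_t3^{-t}:b_t\in\{0,1\}\}$ is a Cantor set.

Now take two copies of the state, and let every transition choose a copy uniformly. Then $C=[0,\frac32]$ and $X=\mathcal BC=[0,\frac12]\cup[1,\frac32]$. Since $\frac12X+\frac12X=C$, we have $\mathcal BX=X$, so $D=X$ by (2). The frontier is still non-convex, but it consists of just two segments.

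> **Problem Statement (CAPS; Joshi et al., 2026).** Given an MOMDP, construct a set of policies with two properties.
>
> - **Coverage:** each point of the frontier at $s_0$ is the exact value of a policy in the set.
> - **Parsimony:** each policy in the set has its value on that frontier.

The frontier may be uncountable, so we ask for a finite description of the set of policies.

## 4 Solitary Cycles

**Definition 4.1 (Solitary Cycle).** A state *escapes* $Z\subseteq S$ if some policy from that state has only finitely many nodes at states of $Z$. Otherwise it is *tied* to $Z$.

A *cycle* consists of distinct states $z_0,\dots,z_{r-1}$, with $r\ge1$, and actions $a_0,\dots,a_{r-1}$, such that $z_{i+1}$ is a successor of $(z_i,a_i)$. Indices are taken modulo $r$. The successors of $(z_i,a_i)$ other than $z_{i+1}$ are *side successors*.

The cycle is **solitary** if every side successor escapes $Z=\{z_0,\dots,z_{r-1}\}$.

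**Intuition.** Along a solitary cycle, one history can meet the same decisions forever while every branch leaving it soon stops meeting them. Its discrete choices can then create gaps at every scale. Along any other cycle, some branch keeps returning to the cycle under every policy. Its decisions can compensate for those of the original history.

The definition depends only on which transition probabilities are positive.

**Proposition 4.2 (Models Without Solitary Cycles).** There is no solitary cycle in either of the following cases.

1. **Ergodic models:** $n\ge2$, and every stationary policy has a strongly connected, aperiodic transition graph.
2. **Action-independent supports:** the successors of $(s,a)$ do not depend on $a$, and no strongly connected component of the transition graph is a single directed cycle or a single self-loop.

*Proof Sketch.* In both cases every cycle has a side successor from which no policy can avoid it. See Appendix A. ∎

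Case 1 contains every kernel with full support and $n\ge2$. These kernels form an open dense set of full measure. In case 2, supports are action-independent whenever the chosen action is replaced by a uniformly random one with some positive probability. For instance, case 2 covers such a noisy gridworld if its non-terminal cells, at least three in number, are connected by reversible moves. Acyclic models also have no solitary cycle.

## 5 Bellman Update and Finite Convergence

**Main Idea:** We remove the randomization that follows a deep node, one node at a time. The path to that node traverses many cycles. Each cycle has a side branch that splits into many histories of comparable mass. We make the original path deterministic and transfer the resulting error to one such branch, whose histories absorb it exactly.

**Theorem 5.1 (Finite Convergence).** Suppose that $T$ has no solitary cycle, and put $\Lambda=\log_2\frac{|A|}{\gamma p(1-\gamma)}$. There is an explicit integer
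$$N=O\!\left(\frac{n^4\Lambda^3}{1-\gamma}\right)$$
such that the following hold for every $d$, every reward $R$, and every state $s$.

1. **Exact Convergence:** $\mathcal B^NC(s)=D(s)$.
2. **Finite Description:** $D(s)$ is a finite union of polytopes.
3. **Purification:** every randomized policy that does not randomize during the first $N$ steps has the same occupancy as some deterministic policy.

*Proof Sketch.* Suppose that a stationary policy can return to a state $f$. Then it can do so along two different loops. The order in which these loops occur lets a deterministic policy imitate any sufficiently small randomization at $f$ (Lemma B.1). Consequently, a large group of histories at $f$, each of small mass, can realize any average continuation that returns to $f$ often enough (Lemma B.2).

Every tied side successor produces such a group (Lemma B.3). The group has a descendant at a state $u$ of the cycle from which it branched. Among $n+1$ well-separated cycles on one path, two give the same $u$. The later visit to $u$ has very small mass, so its continuation can be replaced by a stationary policy at the expense of the earlier group. Appendix B gives the full proof. ∎

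**Theorem 5.2 (Converse).** If $T$ has a solitary cycle, there are a state $s$ and a reward $R:S\times A\to\{-1,0,1\}^2$ such that, for every $\gamma<1/2$, the frontier at $s$ is not semialgebraic.

Consequently, the following are equivalent for a kernel $T$:

1. $T$ has no solitary cycle.
2. For every $\gamma$ and $R$, the sequence $\mathcal B^kC$ is eventually constant.
3. For every $\gamma$, $R$ and $s$, the set $D(s)$ is a finite union of polytopes.

*Proof Sketch.* The reward measures the mass of deviations from a default policy along the cycle. The attainable masses form a set with infinitely many connected components. See Appendix C. ∎

For kernels with full support, a direct argument gives a much smaller bound.

**Theorem 5.3 (Full Support).** Suppose that there is no termination and that every transition probability lies in $[p,\bar p]\subset(0,1)$. Then $\mathcal B^NC=D$ for every $N\ge0$ with
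$$\bar p^{\,N}\le\frac{p\gamma^2}{(1-\gamma)|A|}.$$

The proof is in Appendix B.

Finite convergence also transfers to the operator of Joshi et al. Assume that rewards are non-negative. For a non-negative unit vector $w$, let $O_w(v)=\min_{i:w_i>0}v_i/w_i$. Their update is $(\mathcal TQ)(s,a,w)=R(s,a)+\gamma y$. Here $y$ maximizes $O_w$ among the vectors
$$\sum_{s'}T(s'\mid s,a)\,Q(s',a_{s'},w_{s'}),$$
over all choices of next actions $a_{s'}$ and next preferences $w_{s'}$.

**Corollary 5.4 (Exact Preference Iteration).** Suppose that there is no solitary cycle. Initialize $Q_0(s,a,w)=R(s,a)+\gamma y$, where $y$ maximizes $O_w$ over $\sum_{s'}T(s'\mid s,a)C(s')$. Let $k\ge N$, with $N$ as in Theorem 5.1. However ties are broken, every estimate $(\mathcal T^kQ_0)(s,a,w)$ lies in $D(s)$, and every point of the frontier at $s$ is such an estimate.

The proof is in Appendix D.

**Discussion.** A contraction argument bounds only the distance from $\mathcal B^kC$ to $D$, and is consistent with new gaps appearing at every update. Theorem 5.1 says that none appear after update $N$. All non-convexity of the deterministic frontier therefore comes from the first $N$ decisions.

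## 6 Obtaining Exactly Pareto-optimal Policies

Assume from now on that the data are rational. Algorithm 1 computes the value sets and then executes any requested point of the frontier.

> **Algorithm 1: Exact Synthesis and Execution**
>
> 1. **Initialization:** set $X\leftarrow C$.
> 2. **Iteration:** while $\mathcal BX\neq X$, set $X\leftarrow\mathcal BX$.
> 3. **Selection:** set $s\leftarrow s_0$, and take any $\preceq$-maximal $v\in X(s_0)$.
> 4. **Decomposition:** choose the lexicographically least $(a,(v_{s'})_{s'\in S})$ with $v_{s'}\in X(s')$ and $v=R(s,a)+\gamma\sum_{s'}T(s'\mid s,a)v_{s'}$.
> 5. **Execution:** play $a$. On observing $s'$, set $(s,v)\leftarrow(s',v_{s'})$ and return to step 4.

Let $\pi_v$ be the policy obtained by selecting $v$ in step 3.

**Theorem 6.1 (Exact Pareto Coverage).** If there is no solitary cycle, step 2 stops after at most $N$ updates. Whenever it stops, the following hold.

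1. **Coverage and Parsimony:** the vectors available in step 3 are exactly the frontier points, and $V^{\pi_v}(s_0)=v$ for each of them.
2. **Finite Representation:** the frontier is a computable finite union of sets defined by strict and weak rational linear inequalities. The map in step 4 is computable and piecewise affine, with finitely many pieces.

*Proof Sketch.* Combine Theorem 5.1, implication (2), and quantifier elimination for linear arithmetic. See Appendix D. ∎

The controller's only memory is the vector $v\in\mathbb R^d$. Finite-state controllers cannot suffice in general. There are only countably many of them, while the frontier in Example 3.3 is uncountable.

## 7 Complexity

Given a rational $v$, *achievability* asks whether some policy satisfies $v\preceq V^\pi(s_0)$. *Frontier membership* asks whether $v$ lies on the frontier at $s_0$. All numbers are written in binary.

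**Theorem 7.1 (Exact Complexity).** Consider MOMDPs without solitary cycles.

1. **Upper Bound:** both problems can be decided in space polynomial in the input length and $1/(1-\gamma)$. For any nonzero rational $w\succeq0$, the optimum $\max_\pi O_w(V^\pi(s_0))$ is rational and can be computed within the same bound.
2. **Lower Bound:** for each fixed rational $\gamma\in(0,1)$, both problems are PSPACE-hard, even for acyclic models with two actions and two objectives. Achievability is also PSPACE-hard for models with full support.

*Proof Sketch.* Each polytope of $\mathcal B^NC$ has a short description whose validity can be checked recursively. For hardness, we choose transition probabilities so that the residues of one expected reward count the plays that falsify each clause of a quantified formula. See Appendix E. ∎

## 8 Conclusion

Exact deterministic Pareto synthesis is possible for almost every transition kernel with at least two states. Solitary cycles are precisely the obstruction to a finite polyhedral description for all rewards and discount factors.

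A model with a solitary cycle may still have a simple frontier for a particular reward, as the noiseless Deep Sea Treasure benchmark does. We make no decidability claim for such models. The polynomial bound of Theorem 5.1 counts updates, and the number of polytopes may be exponential. Sharpening that bound and representing the pieces compactly are natural next steps.

## Appendix A: Escaping and Tied States

Fix a nonempty $Z\subseteq S$. Let $E$ be the set of states that escape $Z$, and let $K=S\setminus E$.

**Lemma A.1.** There are a set $E_0\subseteq E\setminus Z$ and a stationary policy $\tau$ such that:

- (a) Both $E$ and $E_0$ are closed under $\tau$. In the tree of $\tau$ from a state of $E$, every node of depth at least $n$ is at $E_0$.
- (b) From a state of $K$, every policy has a node at $Z$ of depth less than $n$.
- (c) At a state of $K$, every action has a successor in $K$.

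*Proof.* Put $U_0=Z$. Obtain $U_{j+1}$ from $U_j$ by adding the states at which every action has a successor in $U_j$. This sequence stabilizes by $j=n-1$. Let $E_0=S\setminus U_{n-1}$. From outside $E_0$, every policy has a node at $Z$ of depth less than $n$. Each $s\in E_0$ has an action $\tau(s)$ with all successors in $E_0$.

Obtain $E_{j+1}$ from $E_j$ by adding the states that have an action with all successors in $E_j$. When a state is added, let $\tau$ choose such an action. This sequence stabilizes by $j=n$. Define $\tau$ arbitrarily outside $E_n$.

Under $\tau$ from $E_j$, all nodes of depth at least $j$ are at $E_0$. Hence $E_n\subseteq E$. Conversely, suppose that a policy from $s$ has no node at $Z$ of depth at least $j$. Then all its nodes of depth $j$ are at $E_0$, and backward induction gives $s\in E_j\subseteq E_n$.

Thus $E=E_n$. This proves (a) and (b), and (c) follows from $E_{n+1}=E_n$. ∎

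A *$K$-path* is a downward path in a tree all of whose nodes are at $K$. By (c), every $K$-path can be extended by one step.

**Lemma A.2 (Branching).** Suppose that there is no solitary cycle. In any policy tree rooted at a state of $K$, at least $2^j$ distinct $K$-paths of length $nj$ start at the root.

*Proof.* By induction it suffices to treat $j=1$. Suppose that there is only one such path. Since $K$-paths extend, none of its first $n$ nodes has a second child at $K$.

The path repeats a state, so a segment of it traverses a cycle with state set $Z'\subseteq K$. All side successors of this cycle lie in $E$. From $E$, the policy $\tau$ stays in $E$ and never visits $Z'$. The cycle is therefore solitary, a contradiction. ∎

**Proof of Proposition 4.2.** In case 1, the graph of $\tau$ is strongly connected and $n\ge2$, so it has arbitrarily long walks from every state to $Z$. Lemma A.1(a) then forces $E=\varnothing$. A solitary cycle would therefore have no side successors. It would be closed under a stationary policy using its actions, and so would be that policy's entire graph. This graph has period $n\ge2$, a contradiction.

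In case 2, take any cycle. Its strongly connected component contains an edge that starts on the cycle and is not an edge of the cycle, since otherwise the component would be the cycle. The head of this edge is a side successor. Under every policy, it has paths that reach the cycle and traverse it arbitrarily often. Hence it is tied to the cycle. ∎

## Appendix B: Convergence Proof

The map $x\mapsto Rx$ commutes with unions, scaling and Minkowski sums. It therefore suffices to prove $\mathcal B^NC=D$ when $R(s,a)$ is the unit vector of $\mathbb R^{S\times A}$ indexed by $(s,a)$. We assume this throughout the appendix, so values are occupancies.

By (1), $C(s)$ has dimension less than $q$. By Carathéodory's theorem, each of its points is a convex combination of $q$ stationary occupancies. Every $y\in C(s)$ satisfies $1\le y(s)\le1/(1-\gamma)$.

Assume that there is no solitary cycle, and define
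$$\ell=\lceil\log_2(q\lambda^{-4n})\rceil,\qquad c=\lambda^{4n\ell},\qquad \kappa=\frac{c(1-\gamma)\lambda^n}{q^2},$$
$$k=\Big\lceil\log_2\frac{n^2}{\kappa\lambda^n}\Big\rceil,\qquad \delta=\lambda^{nk},$$
$$\Delta=3n+\Big\lceil\frac1{1-\gamma}\ln\frac{q}{\lambda^{3n}\delta}\Big\rceil,\qquad N=(n+1)\Delta .$$
Then $\ell=O(n\Lambda)$, $k=O(n^2\Lambda^2)$ and $\log(1/\delta)=O(n^3\Lambda^3)$, which gives the stated bound on $N$. Since $\gamma\le e^{-(1-\gamma)}$, we also have
$$\gamma^{\Delta-3n}\le\lambda^{3n}\delta/q.\tag{3}$$

An *antichain* is a set of nodes none of which is an ancestor of another.

**Lemma B.1 (Local Randomization).** Suppose that $f$ lies on a cycle of the transition graph of a stationary policy $\sigma$. Then
$$(1-c)\,x^\sigma_f+c\,C(f)\subseteq D(f).$$

*Proof.* **Two loops.** Let $L_1$ traverse a cycle of $\sigma$ once, starting from $f$, and let $Z$ be its state set. The cycle has a side successor $t$ tied to $Z$.

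Define a second walk $L_2$ under $\sigma$. It follows the cycle from $f$, branches off to $t$, takes a shortest path to $Z$, and follows the cycle to $f$. The path to $Z$ exists by Lemma A.1(b). The two walks are distinct and visit $f$ only at their endpoints. Their lengths are at most $n$ and $3n$.

The concatenations $\mathsf0=L_1L_2$ and $\mathsf1=L_2L_1$ are distinct, have equal length, and have the same mass $\theta\in[\lambda^{4n},1)$. Thus each binary word of length $j$ names a different node at $f$, of mass $\theta^j$, in the tree of $\sigma$. For $j\ge1$, let
$$H_j=\{\,b\,\mathsf0^{j-1}\mathsf1:\ b\in\{\mathsf0,\mathsf1\}^\ell\,\}.$$
This set has $2^\ell$ nodes, each of mass $\theta^{\ell+j}$. The union of all the $H_j$ is an antichain.

**Exact allocation.** Let $y=\sum_{i=1}^q\alpha_ix_f^{\sigma_i}\in C(f)$. Since $c\alpha_i/\theta^\ell\in[0,1]$, greedy expansion in base $1/\theta$ gives
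$$c\alpha_i=\sum_{j\ge1}e_{ij}\,\theta^{\ell+j},\qquad e_{ij}\in\mathbb Z,\quad 0\le e_{ij}\le1/\theta .$$
For each $j$, we have $\sum_ie_{ij}\le q/\theta\le2^\ell$. We can therefore give label $i$ to exactly $e_{ij}$ nodes of $H_j$, labelling no node twice.

Follow $\sigma$, and switch permanently to $\sigma_i$ on reaching a node labelled $i$. The nodes labelled $i$ have total mass $c\alpha_i$. This deterministic policy therefore has occupancy
$$x^\sigma_f+\sum_ic\alpha_i\,(x^{\sigma_i}_f-x^\sigma_f)=(1-c)x^\sigma_f+cy.\qquad∎$$

**Lemma B.2 (Pooling).** Let $m_1,\dots,m_r>0$ have sum $W$, with $m_j\le\kappa W$ for all $j$. If $y\in C(f)$ and $y(f)\ge1+\lambda^n$, then
$$Wy\in\sum_{j=1}^r m_jD(f).$$

*Proof.* Write $y=\sum_{i=1}^q\alpha_ix_i$, where $x_i=x_f^{\sigma_i}$. Since $\sum_i\alpha_i(x_i(f)-1)\ge\lambda^n$, we may assume that $\alpha_1(x_1(f)-1)\ge\lambda^n/q$. Then $x_1(f)>1$, so $f$ lies on a cycle of $\sigma_1$. Moreover,
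$$\alpha_1\ge(1-\gamma)\lambda^n/q .$$

For $i=2,\dots,q$ in turn, assign unused indices $j$ to $\sigma_i$, stopping when the next one would raise their total mass above $\alpha_iW$. Unused indices always remain, because $\alpha_1>0$. The mass assigned to $\sigma_i$ is thus $\alpha_iW-\varepsilon_i$, with $0\le\varepsilon_i\le\kappa W$.

The remaining indices have mass $W_1=\alpha_1W+\sum_{i\ge2}\varepsilon_i$. Put
$$z=\frac{\alpha_1Wx_1+\sum_{i\ge2}\varepsilon_ix_i}{W_1}.$$
The total coefficient of $x_2,\dots,x_q$ is at most $q\kappa/\alpha_1\le c$. Hence $z\in(1-c)x_1+cC(f)$, and Lemma B.1 gives $z\in D(f)$. Give each remaining index the vector $z$. The resulting sum is
$$W_1z+\sum_{i\ge2}(\alpha_iW-\varepsilon_i)x_i=Wy.\qquad∎$$

**Lemma B.3 (Finding a Pool).** Consider a policy tree whose root, of mass $1$, is at a state tied to $Z$. There are states $f\in S$ and $u\in Z$, and a finite nonempty antichain $G$ of nodes at $f$, such that each $g\in G$ satisfies:

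- (a) $m(g)\le\kappa\sum_{h\in G}m(h)$.
- (b) It has a proper descendant $g'$ at $f$ with $m(g')\ge\lambda^nm(g)$.
- (c) The subtree rooted at $g'$ contains a node $g''$ at $u$ with $m(g'')\ge\lambda^{2n}\delta$.

All these nodes have depth less than $\Delta-n$.

*Proof.* Let $K$ be the set of states tied to $Z$. Stop each $K$-path from the root at its first node of mass at most $\delta$. Let $F$ be the antichain of stopping nodes.

These nodes have mass in $(\lambda\delta,\delta]$. Their depth is at least $nk$, since $\delta=\lambda^{nk}$, and at most $\Delta-3n$, by (3). By Lemma A.2 and the extendability of $K$-paths, $|F|\ge2^k$.

From each node of $F$, follow a $K$-path for $n$ more steps. It visits some state $f$ twice, at nodes $g$ and $g'$. By Lemma A.1(b), some node $g''$ at a state $u\in Z$ lies fewer than $n$ steps below $g'$. It may equal $g'$. This gives (b), (c), the depth bound, and $\lambda^n\delta\le m(g)\le\delta$.

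At least $2^k/n^2$ nodes of $F$ produce the same pair $(f,u)$. Let $G$ consist of their nodes $g$. Its total mass is at least $2^k\lambda^n\delta/n^2\ge\delta/\kappa$, which proves (a). ∎

**Proof of Theorem 5.1.** It suffices to show that $\mathcal B^NC(s)\subseteq D(s)$, since the other assertions then follow from Section 3.

A *partial tree* is defined like a policy tree, except that some nodes of depth $N$ may be *open*. An open node at a state $t$ has no action and no children, and it carries a vector of $C(t)$. It contributes its mass times that vector to the occupancy.

For a node $h$, let $y_h$ be the occupancy contributed by its subtree, divided by $m(h)$. If $h$ is at $t$, then $y_h\in C(t)$. This is immediate at depths at least $N$, and follows at smaller depths from $\mathcal BC\subseteq C$.

Every point of $\mathcal B^NC(s)$ is the occupancy of a partial tree, and such a tree has finitely many open nodes. We show how to reduce their number without changing the occupancy. Repeating the operation then produces a deterministic policy.

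**Step 1: Locate a pool.** Let $h_0,\dots,h_N$ be the path to an open node. For each $i=0,\dots,n$, the segment $h_{i\Delta},\dots,h_{i\Delta+n}$ repeats a state. Part of it therefore traverses a cycle, with state set $Z_i$.

This cycle is not solitary. Hence some node on it has a child $b_i$, off the path, at a state tied to $Z_i$. The depth of $b_i$ is at most $i\Delta+n$, and
$$m(b_i)\ge\lambda^nm(h_{i\Delta}).$$

Apply Lemma B.3 below $b_i$, measuring masses relative to $m(b_i)$. The nodes it provides have depth less than $(i+1)\Delta\le N$ in the whole tree, so open nodes play no role. We obtain $f_i$, $u_i\in Z_i$, and $G_i$.

There are $i<j$ with $u_i=u_j$. Put $u=u_i$, $f=f_i$ and $G=G_i$. Let $h^*$ be a node at $u$ in the $j$-th segment. It is an ancestor of $h_N$. Since $\Delta>n$, its subtree is disjoint from that of $b_i$. Fix one of the nodes $g''$ associated with $G$. By (3),
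$$m(h^*)\le\gamma^\Delta m(h_{i\Delta})\le\frac{\lambda^{2n}\delta\,m(b_i)}q\le\frac{m(g'')}q .$$

**Step 2: Exchange.** Write $y_{g''}$ as a convex combination of $q$ stationary occupancies. One of them, say $x^\sigma_u$, has coefficient at least $1/q$. Put $\beta=m(h^*)/m(g'')\le1/q$. Then
$$\tilde y=y_{g''}+\beta\,(y_{h^*}-x^\sigma_u)$$
is a convex combination of points of $C(u)$, so it lies in $C(u)$.

Replace the subtree at $h^*$ by the tree of $\sigma$. Temporarily replace the subtree at $g''$ by a leaf carrying $\tilde y$. The occupancy is unchanged, because
$$m(h^*)\,x^\sigma_u+m(g'')\,\tilde y=m(h^*)\,y_{h^*}+m(g'')\,y_{g''}.$$

**Step 3: Absorb.** Recompute the vectors $y_h$ after the exchange. Since $\mathcal BC\subseteq C$, we still have $y_g,y_{g'}\in C(f)$ for every $g\in G$. Counting the visit at $g$ and the subtree at $g'$ gives
$$y_g(f)\ge1+\frac{m(g')}{m(g)}\,y_{g'}(f)\ge1+\lambda^n .$$

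By Lemma B.3(a), Lemma B.2 applies to the masses $m(g)$ and the mass-weighted average of the $y_g$. It provides deterministic policies for the nodes of $G$ with total contribution $\sum_{g\in G}m(g)y_g$. Replace the subtrees at $G$ by the trees of these policies.

The temporary leaf and the open node $h_N$ have both been removed. No open node has been created, and the occupancy is unchanged. ∎

**Proof of Theorem 5.3.** Let $x\in\mathcal B^NC(s)$, and fix its first $N$ deterministic steps. Call the nodes of depth $N$ *pending*, and let $\mu(u)$ be the pending mass at $u$. The part $y$ of $x$ that remains to be realized lies in $\mathcal P(\mu)$.

Process pending nodes in order of depth. For a node $h$ at $u$, choose an action $a$ with $y(u,a)\ge m(h)$. Subtract $m(h)$ from $y(u,a)$, and replace $h$ by its children. This preserves both $y\ge0$ and (1).

Such an action always exists. If $h$ has depth $t$, the pending nodes have depth $t$ or $t+1$ and total probability one. Summing (1) gives
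$$(1-\gamma)\|y\|_1=\|\mu\|_1\in[\gamma^{t+1},\gamma^t].$$
Using (1) again, and $t\ge N$,
$$y(u)\ge\gamma p\|y\|_1\ge\frac{p\gamma^{t+2}}{1-\gamma}\ge|A|\gamma^t\bar p^{\,t}\ge|A|\,m(h).$$
The process therefore defines a deterministic policy. Since $\|y\|_1\to0$, its occupancy is $x$. ∎

## Appendix C: Proof of Theorem 5.2

Let $(z_i,a_i)_i$ be a solitary cycle with state set $Z$. Take $E$, $E_0$ and $\tau$ from Lemma A.1, and start at $z_0$.

We will specify one *default* action at each state, and designate some other state-action pairs as *deviations*. A policy is *allowed* if its tree uses only defaults and deviations. Let $\phi(\pi)$ be the total mass of its deviating nodes, and let $\Phi$ be the set of values of $\phi$ on allowed policies.

Give reward $(0,0)$ to defaults, $(1,-1)$ to deviations, and $(-1,-1)$ to all other pairs. Then $V_1+V_2\le0$, with equality exactly for allowed policies. The frontier therefore meets the line $v_1+v_2=0$ in $\{(t,-t):t\in\Phi\}$. It suffices to show that $\Phi$ is not a finite union of points and intervals.

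**Case 1: $Z\cap E=\varnothing$.** The default is $a_i$ at $z_i$, and $\tau$ elsewhere. The only deviation is one action other than $a_0$ at $z_0$.

Under the default, side branches stay in $E$ and never visit $Z$. The nodes at $z_0$ in the default tree thus form a single chain. Their masses are $\rho^j$ for $j\ge0$, where $0<\rho\le\gamma$.

If an allowed policy deviates, its first deviation is at one of these nodes, and all its other deviations lie below that node. Hence
$$\Phi\subseteq\{0\}\cup\bigcup_{j\ge0}\Big[\rho^j,\frac{\rho^j}{1-\gamma}\Big],$$
and $\Phi$ meets each of these intervals. They are pairwise disjoint when $\gamma<1/2$. So $\Phi$ has infinitely many connected components.

**Case 2: $Z\cap E\ne\varnothing$.** If $z_{i+1}\in E$, then all successors of $(z_i,a_i)$ lie in $E$, so $z_i\in E$. Thus $Z\subseteq E$.

The default is $\tau$. The deviations are the pairs $(z_i,a_i)$ with $a_i\ne\tau(z_i)$. Allowed policies stay in $E$. Once in $E_0$, they remain there and cannot deviate. By Lemma A.1(a), an allowed policy therefore has infinitely many deviating nodes if and only if it has a node outside $E_0$ at every depth.

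The allowed policies with this property form a closed subset of the compact product space of policies. The subset is nonempty, since a policy can follow the cycle forever. The continuous function $\phi$ attains a minimum $\phi^*$ on it, at some $\pi^*$.

Following $\pi^*$ for $j$ steps and then $\tau$ gives values strictly below $\phi^*$ that converge to $\phi^*$. So $\Phi\cap[0,\phi^*)$ is infinite. Every value in this set comes from a tree with finitely many deviations, and there are only countably many such trees. Hence the set is countably infinite, which is impossible if $\Phi$ is a finite union of points and intervals.

**The equivalence.** Theorem 5.1 gives $1\Rightarrow2$. Implication (2) gives $2\Rightarrow3$. The maximal points of a finite union of polytopes form a semialgebraic set, so the construction above gives $3\Rightarrow1$. ∎

## Appendix D: Exact Pareto Coverage

**Proof of Corollary 5.4.** Put $Y_j(s,a)=\sum_{s'}T(s'\mid s,a)\,\mathcal B^jC(s')$. This is a compact subset of $\mathbb R^d_{\ge0}$. We claim that
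$$(\mathcal T^jQ_0)(s,a,w)=R(s,a)+\gamma y,$$
where $y$ maximizes $O_w$ over $Y_j(s,a)$. This holds for $j=0$ by definition.

Suppose that it holds for $j$. As Joshi et al. observe, a maximal point $y\ne0$ of $Y_j(s,a)$ is the unique maximizer for $w=y/\|y\|_2$. Indeed, $O_w(y')\ge O_w(y)$ forces $y'\succeq y$. If $0$ is maximal, the set is $\{0\}$.

It follows that the $j$-th estimates at $s$ lie in $\mathcal B^{j+1}C(s)$, and that every point of this set is weakly dominated by one of them. Since $O_w$ is monotone, the next update attains the maximum of $O_w$ over $Y_{j+1}(s,a)$. This proves the claim.

For $j\ge N$, we have $\mathcal B^{j+1}C=D$. The estimates then lie in $D(s)$ and include all its maximal points. ∎

**Proof of Theorem 6.1.** Each iterate is an explicitly computable finite union of rational polytopes. Equality of two such unions is decidable by quantifier elimination for linear real arithmetic. Theorem 5.1 bounds the number of updates.

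If the loop stops, then $D\subseteq X=\mathcal BX$, so $X=D$ by (2). The tuples admissible in step 4 form a nonempty compact set, which has a lexicographically least element. Unrolling the decomposition for $t$ steps gives $\|v-V^{\pi_v}(s_0)\|=O(\gamma^t)$ for every $t$. This proves part 1.

The frontier and the graph of the map in step 4 are first-order definable in linear real arithmetic with rational coefficients. Quantifier elimination writes each as a finite union of sets defined by linear inequalities. A function whose graph has this form is piecewise affine. This proves part 2. ∎

## Appendix E: Proof of Theorem 7.1

**Upper bound.** The *signature* of the first $j$ steps of a policy is the pair $(r,\mu)$. Here $r$ is the expected discounted reward collected in those steps, and $\mu(u)$ is the mass of the nodes of depth $j$ at $u$. The sets of signatures satisfy $\Sigma_0(s)=\{(0,\mathbf 1_s)\}$ and
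$$\Sigma_{j+1}(s)=\bigcup_a\Big((R(s,a),0)+\gamma\sum_{s'}T(s'\mid s,a)\,\Sigma_j(s')\Big).$$
Theorem 5.1 and Fact 3.2 give
$$D(s_0)=\bigcup_{(r,\mu)\in\Sigma_N(s_0)}\big(r+R\,\mathcal P(\mu)\big).\tag{4}$$
Any larger $N$ also works, so we may use an easily computed polynomial upper bound.

Let $L$ be a common denominator of the data. The entries of a signature in $\Sigma_j(s)$ are multiples of $L^{-2j}$, bounded in absolute value by $\max(1,j\|R\|_\infty)$. For $j\le N$, they have polynomial length.

To test membership in $\Sigma_{j+1}(s)$, enumerate an action and one candidate signature per successor. Check the linear identity, and then check the candidates recursively. The recursion has depth $N$ and uses polynomial space per level. We can thus enumerate the polytopes in (4) in polynomial space.

On each polytope, linear programming decides whether it contains $v$, a point $v'\succeq v$, or a point $v'\succeq v$ with $v'\ne v$. It also maximizes $\alpha$ subject to $\alpha w_i\le v'_i$ for all $i$ with $w_i>0$. These tests decide both problems and compute the rational Chebyshev optimum.

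**Lower bound.** We reduce from the truth of a quantified Boolean formula with $k$ variables and a matrix in conjunctive normal form.

Let $b_j$ be the $(k+1)$-st power of the $j$-th prime, one for each clause $j$, and put $M=\prod_jb_j$. By the Chinese remainder theorem, we can compute for each literal $l$ an integer $c_l\in\{1,\dots,M\}$ with
$$c_l\equiv\begin{cases}0\pmod{b_j}&\text{if $l$ occurs in clause $j$,}\\1\pmod{b_j}&\text{otherwise.}\end{cases}$$
Put $J=\lceil k\log_2(2M)\rceil$. We first build an acyclic model with actions $\{0,1\}$ and a scalar reward $r$.

- At times $i=0,\dots,J-1$, the process moves along a deterministic chain. Action $a$ earns $a\,2^iM\gamma^{-i}$.
- It then passes through $k$ layers, one for each variable in quantifier order. Each layer has a state for each of the variable's two literals.
- For an existential variable, the action selects a literal $l$, which is entered with probability $c_l/(2M)$. For a universal variable, each literal $l$ is entered with probability $c_l/(2M)$, under either action. The remaining probability terminates the episode.
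- A state in the last layer earns $(2M)^k\gamma^{-(J+k)}$ and terminates. All other rewards are zero.

All these numbers have polynomial length. A policy amounts to an integer $y\in\{0,\dots,2^J-1\}$ together with a strategy for the existential player. Its value is $My+F$, where
$$F=\sum_{(l_1,\dots,l_k)}\ \prod_{i=1}^kc_{l_i}\ \in\ \{1,\dots,(2M)^k\}.$$
The sum runs over the plays consistent with the strategy.

Modulo $b_j$, the integer $F$ equals the number of these plays that falsify clause $j$. That number is at most $2^k<b_j$. Hence the strategy is winning if and only if $M$ divides $F$. In that case $1\le F/M\le2^J$, so $y=2^J-F/M$ is available. Therefore the formula is true if and only if some policy has value exactly $t^*=M2^J$.

Now use the two objectives $(r,-r)$. Every value has the form $(t,-t)$ with $t$ an integer. The following are thus equivalent:

- The formula is true.
- The point $(t^*,-t^*)$ is on the frontier.
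- The target $(t^*-\frac12,\,-t^*-\frac12)$ is achievable.

For full support, represent termination by a zero-reward absorbing state. Then mix every transition with the uniform distribution on states, giving the latter weight $\eta$. Under any policy, the original and perturbed processes can be coupled so that they disagree by time $t$ with probability at most $t\eta$. Each value coordinate therefore changes by at most $2\eta\|r\|_\infty/(1-\gamma)^2$.

A rational $\eta>0$ of polynomial length makes this change less than $\frac12$. The last target is then achievable in the perturbed model if and only if the formula is true. ∎
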